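\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\wt}{\mathrm{wt}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Distinguishable Tree Packings: A Counterexample to the Hypergraph
Nash-Williams--Tutte Conjecture and an Additive Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
As a route to optimally list-decodable Reed--Solomon codes, Guo, Li, Shangguan, Tamo, and Wootters conjectured a hypergraph version of the Nash-Williams--Tutte theorem: in a $k$-weakly-partition-connected hypergraph on $t$ vertices, one can replace the hyperedges by trees and find $k$ edge-disjoint spanning trees that are determined by their signature. We disprove this conjecture for every $k\ge 9$. Our hypergraphs have total weight exactly $k(t-1)$, which is the case used in the application. The same method disproves the Unique-Multiset Conjecture of Dau, Song, and Yuen. In both cases the underlying determinant is nonzero but has no coefficient equal to $\pm1$.

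We then show that the conjectured packing does exist when the connectivity is at least $k+\sqrt{2k\ln t}+2\ln t$. The previous bound was $O(k\log t)$. Thus the conjecture is asymptotically correct when $k/\log t\to\infty$. We also prove the conjecture for $k\le 2$, and show that connectivity $O_k(\log\log t)$ suffices for each fixed $k$.
\end{abstract}

\tableofcontents

\section{Introduction}

A Reed--Solomon (RS) code of length $n$ and dimension $k$ consists of the evaluations of all polynomials of degree less than $k$ at $n$ distinct points of $\F_q$. It is \emph{$(\rho,L)$-list-decodable} if every Hamming ball of relative radius $\rho$ contains at most $L$ codewords. Several basic existence questions about these codes come down to showing that a determinant, viewed as a polynomial in the evaluation points, is not identically zero. The most direct way to do so is to exhibit a monomial that occurs exactly once in its expansion. This paper concerns two conjectures asserting that such a monomial always exists.

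\paragraph{List-decoding and tree packings.}
Suppose that $t$ codewords are close to one received word. At each coordinate, the codewords that agree with the word form a hyperedge. This gives a hypergraph $H=(V,E)$ with $|V|=t$. For a partition $\cP$ of $V$, let $\cP(e)$ be the number of parts that meet $e$. We call $H$ \emph{$k$-weakly-partition-connected} if
\begin{equation}\label{eq:wpc}
\sum_{e\in E}(\cP(e)-1)\ \ge\ k(|\cP|-1)\qquad\text{for every partition $\cP$ of $V$.}
\end{equation}
By the theorem of Nash-Williams and Tutte \cite{NW61,Tut61}, a graph satisfies \eqref{eq:wpc} exactly when it has $k$ edge-disjoint spanning trees. Guo, Li, Shangguan, Tamo, and Wootters \cite{GLSTW} used this theorem to prove that some RS codes are list-decodable far beyond the Johnson bound. To reach the optimal radius, they proposed the following extension.

A \emph{tree-assignment} of $H$ is a multigraph obtained by replacing each $e\in E$ with a tree on the vertex set $e$, all of whose edges carry the label $e$. Let $G$ be a labeled multigraph on $V$ with $k(t-1)$ edges. A \emph{tree-decomposition} of $G$ is an ordered partition $(T_0,\dots,T_{k-1})$ of its edges into spanning trees. Its \emph{signature} is the vector $s\in\Z^E$ given by
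\[
s_e=\sum_{c=0}^{k-1}c\cdot\#\{\text{edges of $T_c$ with label $e$}\}.
\]
The graph $G$ is \emph{$k$-distinguishable} if some signature belongs to exactly one tree-decomposition. A \emph{distinguishable $k$-packing} of $H$ is a $k$-distinguishable spanning subgraph of a tree-assignment of $H$.

\begin{conjecture}[Hypergraph Nash-Williams--Tutte conjecture {\cite[Section 6]{GLSTW}}]\label{conj:nwt}
Every $k$-weakly-partition-connected hypergraph has a distinguishable $k$-packing.
\end{conjecture}

The wording in \cite{GLSTW} asks for the whole tree-assignment to be $k$-distinguishable. By counting edges, this is possible only if $\sum_e(|e|-1)=k(t-1)$. We call a $k$-weakly-partition-connected hypergraph with this property \emph{$k$-critical}. For $k$-critical hypergraphs the two wordings agree, and these are the only hypergraphs needed in \cite{GLSTW}.

The link to codes is as follows. Give each hyperedge $e$ a variable $x_e$ and each vertex $v$ an unknown polynomial $f_v$ of degree less than $k$, with one $f_v$ fixed to zero. If $H$ is $k$-critical, the conditions $f_u(x_e)=f_v(x_e)$ for $u,v\in e$ form a square linear system. Its determinant $D_H$ has one term $\pm x^s$ for each tree-decomposition of a tree-assignment, where $s$ is the signature. So a unique signature shows that $D_H\ne0$ over every field.

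\paragraph{Generator matrices with prescribed zeros.}
The second conjecture was introduced by Dau, Song, and Yuen \cite{DSY14} as an approach to their GM-MDS conjecture on the zero patterns of generator matrices.

\begin{conjecture}[Unique-Multiset Conjecture \cite{DSY14}]\label{conj:umc}
Let $Z_1,\dots,Z_m$ be sets of size $m-1$ such that $|\bigcap_{i\in I}Z_i|\le m-|I|$ for all nonempty $I\subseteq[m]$. Consider all choices of a permutation $\sigma$ of $[m]$ and of subsets $S_i\subseteq Z_i$ with $|S_i|=\sigma(i)-1$. Then some multiset is the multiset union of $S_1,\dots,S_m$ for exactly one choice.
\end{conjecture}

These choices index the terms of the \emph{GM-MDS determinant}, which is the determinant of the coefficient matrix of the polynomials $\prod_{e\in Z_i}(z-x_e)$, $i\in[m]$.

\paragraph{Motivating question.}
Both determinants are now known to be nonzero, by algebraic arguments \cite{Lov18,YH19,BGM23} that do not produce a uniquely occurring monomial. Does such a monomial always exist? If not, how much connectivity is needed to guarantee one?

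\subsection{Contributions}

\paragraph{Counterexamples to both conjectures.}
Our main result disproves Conjecture~\ref{conj:nwt} in the critical case. The obstruction lies in $D_H$ itself, so it applies to all tree-assignments at once.

\begin{theorem}[Critical hypergraphs with no unique signature]\label{thm:main}
For all integers $k\ge9$ and $N\ge1$, there is a $k$-critical hypergraph $H$ such that every nonzero coefficient of $D_H$ has absolute value at least $2^N$. In particular, no tree-assignment of $H$ is $k$-distinguishable.
\end{theorem}

\begin{theorem}[Zero patterns with no unique multiset]\label{thm:umc}
For every $N\ge1$, there are an integer $m$ and sets $Z_1,\dots,Z_m$ satisfying the hypothesis of Conjecture~\ref{conj:umc} such that every nonzero coefficient of their GM-MDS determinant has absolute value at least $2^N$. In particular, Conjecture~\ref{conj:umc} is false.
\end{theorem}

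The values of $t$ and $m$ in these examples are very large, and we do not estimate them.

\paragraph{An additive relaxation.}
It was observed in \cite{GLSTW}, using \cite{CS07,CCV09}, that connectivity $O(k\log t)$ guarantees a distinguishable $k$-packing. We replace the multiplicative loss by an additive one.

\begin{theorem}[Tree packing with additive slack]\label{thm:additive}
Let $k\ge1$, $t\ge2$, and $K\ge k+\sqrt{2k\ln t}+2\ln t$. Every $K$-weakly-partition-connected hypergraph on $t$ vertices has a distinguishable $k$-packing.
\end{theorem}

Connectivity $k$ is needed already for graphs, so this bound is optimal up to a factor $1+o(1)$ whenever $k/\log t\to\infty$. List-decoding at constant rate and constant list size lies in this regime. Hence the tree-packing method of \cite{GLSTW} does reach list-decoding capacity (Corollary~\ref{cor:rs}), although the conjecture proposed for that purpose is false.

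\paragraph{Packing few trees.}
When $k$ is fixed, the dependence on $t$ can be reduced further.

\begin{theorem}\label{thm:few}
\begin{enumerate}[\rm(i)]
\item Conjecture~\ref{conj:nwt} holds for $k\le2$.
\item For every $k$ there is a constant $C_k$ such that every $(C_k\log_2\log_2t)$-weakly-partition-connected hypergraph on $t\ge4$ vertices has a distinguishable $k$-packing.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
 & Connectivity & Range & Always enough?\\
\hline\hline
\cite{NW61,Tut61} & $k$ & graphs & yes\\ \hline
\cite{CS07,CCV09,GLSTW} & $Ck\log t$ & all $k$ & yes\\ \hline
Theorem~\ref{thm:main} & $k$ & $k\ge9$ & no\\ \hline
Theorem~\ref{thm:additive} & $k+\sqrt{2k\ln t}+2\ln t$ & all $k$ & yes\\ \hline
Theorem~\ref{thm:few}(i) & $k$ & $k\le2$ & yes\\ \hline
Theorem~\ref{thm:few}(ii) & $C_k\log\log t$ & all $k$, $t\ge4$ & yes\\ \hline
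\end{tabular}
\caption{Weak partition connectivity and the existence of a distinguishable $k$-packing.}
\end{table}

\subsection{Related Work}

\paragraph{Packings in hypergraphs.}
Frank, Kir\'aly, and Kriesell \cite{FKK03} extended the Nash-Williams--Tutte theorem to hypergraphs under a stronger connectivity assumption. The $O(k\log t)$ bound above comes from packing disjoint connected subhypergraphs \cite{CS07,CCV09}, for which logarithmic connectivity is necessary even when $k=2$ \cite{BT03}. Zhang and Yang \cite{ZY26} study excess obstructions and certificates for Conjecture~\ref{conj:nwt} (we know their paper through its mention in \cite{WW26}). Our counterexamples have no excess edges.

\paragraph{The GM-MDS theorem and list-decoding.}
Dau, Song, and Yuen verified Conjecture~\ref{conj:umc} for $m\le7$, and proved it when the sets pairwise share at most one element. Lovett \cite{Lov18} and Yildiz and Hassibi \cite{YH19} proved the GM-MDS conjecture. Brakensiek, Gopi, and Makam \cite{BGM23} deduced that RS codes over large fields attain the optimal list-decoding radius, as conjectured by Shangguan and Tamo \cite{ST20}. Later work reduced the field size needed for capacity \cite{AGGLZ} and gave a proof that avoids the GM-MDS theorem \cite{LMS25}. Thus the statement of Corollary~\ref{cor:rs} is not new; we include it to complete the argument by tree packings.

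\subsection{Technical Overview}

\paragraph{An even leading coefficient.}
The natural candidate for a unique monomial is the leading monomial in some ordering of the variables. We give a hypergraph with six vertices and nine edges whose leading coefficient, in one ordering, is $\pm2$. When $k\ge9$, any number of copies of this hypergraph can share the same nine variables. Taking a copy for each permutation defeats every ordering.

\paragraph{Removing the other monomials.}
A unique monomial need not be a leading monomial, so a second step is required. Adding a vertex of degree $k$ multiplies $D_H$ by a Vandermonde determinant $\Delta$. We add $p$ such vertices, for a large prime $p$. Reduction modulo $p$ shows that small coefficients can only occur near the extreme monomials of $\Delta^p$. There the coefficients are polynomials in $p$, and a small one forces an extremality condition on the monomial it came from. After doing this for every pair of the nine variables, the extremality conditions single out an ordering, and the first step applies.

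\paragraph{Greedy packing.}
For Theorem~\ref{thm:additive}, we process the hyperedges one at a time and spread each over a sequence of forests, always using the earliest forests possible. This makes the signature unique. For a random processing order, a generating function for the expected numbers of components decays exponentially, so the first $k$ forests become spanning trees.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects basic facts about $D_H$. Section~\ref{sec:inter} constructs polynomials with large coefficients. We use them to prove Theorem~\ref{thm:umc} in Section~\ref{sec:umc} and Theorem~\ref{thm:main} in Section~\ref{sec:main}. Sections~\ref{sec:greedy} and~\ref{sec:few} prove Theorems~\ref{thm:additive} and~\ref{thm:few}, and depend only on Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hypergraphs and Weights}

Hyperedges are labeled, and different labels may have the same vertex set. Singleton and empty edges are allowed; empty edges are omitted from sums such as \eqref{eq:wpc}. For nonempty $J\subseteq V$, let $H|J$ be the hypergraph on $J$ with edges $e\cap J$. Let $H/J$ be obtained from $H$ by identifying $J$ to one vertex. The \emph{weight} of $J$ is
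\[
\wt(J)=\sum_{e\in E}\max\{|e\cap J|-1,0\}.
\]
Comparing the contributions of each edge shows that, for every partition $\cP$ of $V$,
\begin{equation}\label{eq:identity}
\sum_{e\in E}(\cP(e)-1)=\wt(V)-\sum_{B\in\cP}\wt(B).
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[\rm(i)]
\item If $H$ is $k$-critical, then $\wt(J)\le k(|J|-1)$ for all nonempty $J$.
\item If $J$ is minimal among the sets with $|J|\ge2$ and $\wt(J)\ge k(|J|-1)$, then $H|J$ is $k$-weakly-partition-connected.
\item If $H$ is $k$-weakly-partition-connected, so is $H/J$. If both $H|J$ and $H/J$ are, so is $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply \eqref{eq:identity} to the partition into $J$ and singletons. For (ii), apply \eqref{eq:identity} to $H|J$. The first part of (iii) is immediate. For the second, let $\cP$ be a partition of $V$. Let $\cP'$ be obtained by merging the parts that meet $J$, and let $\cP''$ be the partition induced on $J$. Then $|\cP|-1=(|\cP'|-1)+(|\cP''|-1)$. The contribution of each edge to \eqref{eq:wpc} for $\cP$ is at least the sum of its contributions for $\cP'$ in $H/J$ and for $\cP''$ in $H|J$.
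\end{proof}

\subsection{The Determinant of a Hypergraph}

Let $G$ be a labeled multigraph on $V$ with $k(t-1)$ edges, and fix a root $r\in V$. Let $M_G$ be the square matrix, in the monomial basis, of the map
\[
(f_v)_{v\ne r}\ \longmapsto\ \big(f_u(x_e)-f_v(x_e)\big)_{uv\in G},
\]
where $\deg f_v<k$, $f_r=0$, and $e$ is the label of $uv$. This is the intersection matrix of \cite{ST20,GLSTW} with its redundant columns eliminated. Put $D_G=\det M_G\in\Z[x_e:e\in E]$. We consider determinants only up to sign. Changing the root is a unimodular change of coordinates, so it does not affect $D_G$.

\begin{lemma}[cf.\ {\cite[Section 6.2]{GLSTW}}]\label{lem:expand}
We have $D_G=\sum\pm x^{s}$, with one term for each tree-decomposition of $G$, where $s$ is its signature. In particular, if $G$ is $k$-distinguishable, then $D_G$ has a coefficient $\pm1$.
\end{lemma}

\begin{proof}
Group the columns by degree $c=0,\dots,k-1$ and use the Laplace expansion. The minor of group $c$ on a set $T$ of $t-1$ rows is a minor of the oriented incidence matrix, multiplied by $x_e^c$ for each edge of $T$ with label $e$. That incidence minor is $\pm1$ if $T$ is a spanning tree and $0$ otherwise.
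\end{proof}

\begin{lemma}\label{lem:tight}
Suppose that $J$ spans exactly $k(|J|-1)$ edges of $G$. Let $G[J]$ be the induced subgraph, and let $G/J$ be obtained by deleting these edges and identifying $J$. Then tree-decompositions of $G$ correspond bijectively to pairs of tree-decompositions of $G[J]$ and $G/J$, and the signatures add. Moreover, $D_G=\pm D_{G[J]}D_{G/J}$.
\end{lemma}

\begin{proof}
A tree has at most $|J|-1$ edges inside $J$, so every tree of a decomposition has exactly that many. This gives the bijection. If $r\in J$, then $M_G$ is block triangular with diagonal blocks $M_{G[J]}$ and $M_{G/J}$.
\end{proof}

Now let $H$ satisfy $\wt(V)=k(t-1)$, and define $D_H=D_G$ for any tree-assignment $G$. This does not depend on $G$: the oriented edges of any tree on $e$ form a basis of the lattice of integer vectors that are supported on $e$ and sum to zero.

\begin{lemma}\label{lem:ops}
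Suppose that $\wt(V)=k(t-1)$.
\begin{enumerate}[\rm(i)]
\item If $D_H\ne0$, then $H$ is $k$-critical.
\item If $\wt(J)=k(|J|-1)$, then $D_H=\pm D_{H|J}D_{H/J}$.
\item Let $H^+$ be obtained by adding the edge $V$, with a new variable $y$, and replacing $k$ by $k+1$. Then $D_{H^+}=\pm D_H\prod_{e\ne\emptyset}(x_e-y)^{|e|-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The tuples $(f_v)$ that are constant on the parts of $\cP$ and have $f_r=0$ form a space of dimension $k(|\cP|-1)$. On this space, the rows with label $e$ have rank at most $\cP(e)-1$. Since $M_G$ is injective, \eqref{eq:wpc} follows.

(ii) Choose each tree to contain a spanning tree of $e\cap J$, and apply Lemma~\ref{lem:tight}.

(iii) Write $f_v(z)=f_v(y)+(z-y)g_v(z)$, a change of coordinates of determinant $\pm1$. Assign a star at $r$ to the new edge. Its rows are then the coordinates $f_v(y)$. The complementary block has rows $(x_e-y)(g_u(x_e)-g_v(x_e))$.
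\end{proof}

\section{Polynomials with Large Coefficients: An Intermediate Result}\label{sec:inter}

All polynomials in this section have integer coefficients. Their variables are $x_1,\dots,x_9$ and possibly others. We write $F[\alpha]$ for the coefficient of $x^\alpha$ in $F$, and call $\alpha$ an \emph{exponent of $F$} if $F[\alpha]\ne0$. Let $\eps_i$ be the exponent vector of $x_i$. We write $\Delta(\cdot)$ for the Vandermonde determinant.

Write $\alpha\preceq\gamma$ if $\gamma-\alpha$ is a nonnegative integer combination of $\eps_1-\eps_2,\dots,\eps_8-\eps_9$. For $\alpha,\gamma\in\Z^9$ with equal sums, this says that no prefix sum of $\alpha$ exceeds the corresponding prefix sum of $\gamma$. We say that $A\in\Z[x_1,\dots,x_9]$ has \emph{dominant coefficient} $c\ne0$ if there is $\gamma$ with $A[\gamma]=c$ and $\alpha\preceq\gamma$ for every exponent $\alpha$ of $A$. Equivalently, $x^{-\gamma}A$ is a polynomial in the ratios $x_2/x_1,\dots,x_9/x_8$ with constant term $c$.

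\subsection{A Hypergraph with Nine Edges}

Let $H_0$ have vertices $a,b,c,d,u,v$ and edges
\begin{gather*}
e_1=\{b,d,u,v\},\quad e_2=\{a,c\},\quad e_3=\{b,u\},\quad e_4=\{d,v\},\quad e_5=\{a,b,c,d\},\\
e_6=\{a,v\},\quad e_7=\{c,u\},\quad e_8=\{c,d,u\},\quad e_9=\{a,b,v\}.
\end{gather*}
Its weight is $15=3\cdot5$. We take $k=3$ and give $e_i$ the variable $x_i$.

\begin{lemma}\label{lem:gadget}
The polynomial $D_{H_0}$ has dominant coefficient $\pm2$.
\end{lemma}

\begin{proof}
Assign the trees $\{bd,bu,dv\}$ to $e_1$, $\{da,db,dc\}$ to $e_5$, $\{cd,cu\}$ to $e_8$, and $\{ab,av\}$ to $e_9$. Each of $e_3,e_4,e_6,e_7$ is then parallel to an edge of $e_1,e_1,e_9,e_8$, respectively. Two parallel edges lie in different trees, so together they contribute between $1$ and $3$ to the signature. Therefore every signature $s$ satisfies
\begin{gather*}
s_1\le6,\qquad s_1+s_2\le8,\qquad s_1+s_2+s_3\le9,\qquad s_1+\dots+s_4\le10,\\
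s_9\ge0,\qquad s_8+s_9\ge0,\qquad s_7+s_8+s_9\ge1,\qquad s_6+\dots+s_9\ge2.
\end{gather*}
As $\sum_i s_i=15$, this says that $s\preceq\gamma:=(6,2,1,1,3,1,1,0,0)$.

To compute the coefficient of $x^\gamma$, expand each of the twelve rows not labeled $e_5$ into its parts of degree $0,1,2$. Only one selection of parts gives the exponents $\gamma_i$ for all $i\ne5$:
\[
\begin{array}{c|c|c}
\text{degree}&\text{edges}&\text{component not containing }d\\ \hline
2& bd,\ bu,\ dv,\ ac & \{a,c\}\\
1& bu,\ dv,\ av,\ cu & \{b,c,u\}\\
0& cd,\ cu,\ ab,\ av & \{a,b,v\}
\end{array}
\]
Take $d$ as the root. In each degree the four edges form a forest with two components. The four edge differences, together with the value at one vertex of the listed component, are therefore unimodular coordinates for the coefficients of that degree. Call these three values $\xi_2,\xi_1,\xi_0$. When the twelve differences vanish, the rows labeled $e_5$ become
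\[
f_a(x_5)=\xi_2x_5^2+\xi_0,\qquad f_b(x_5)=\xi_1x_5+\xi_0,\qquad f_c(x_5)=\xi_2x_5^2+\xi_1x_5 .
\]
These three forms have determinant $\pm2x_5^3$. Hence $D_{H_0}[\gamma]=\pm2$.
\end{proof}

\subsection{Multiplying by Powers of Vandermonde Determinants}

\begin{proposition}\label{prop:amplify}
Let $A\in\Z[x_1,\dots,x_9]$ have dominant coefficient $\pm2$, and let $N\ge1$ and $\ell\ge2$. Let $F_0$ be the product of $\prod_{\pi\in S_9}A(x_{\pi(1)},\dots,x_{\pi(9)})^N$ with any nonzero integer polynomial. For $1\le i<j\le9$, let $Y_{ij}$ be pairwise disjoint sets of $\ell-2$ new variables. Then there are primes $p_{ij}$ such that every nonzero coefficient of
\[
F_0\cdot\prod_{i<j}\Delta(x_i,x_j,Y_{ij})^{p_{ij}}
\]
has absolute value at least $2^N$.
\end{proposition}

Call an exponent $\alpha$ of $F$ \emph{small} if $|F[\alpha]|<2^N$. For a directed graph $O$ on $[9]$, let $\cone(O)$ be the set of nonnegative integer combinations of the vectors $\eps_i-\eps_j$, where $(i,j)$ ranges over the arcs of $O$. An exponent $\alpha$ of $F$ is \emph{$O$-maximal} if $F$ has no exponent $\alpha'\ne\alpha$ with $\alpha'-\alpha\in\cone(O)$. We allow $O$ to have directed cycles.

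\begin{lemma}\label{lem:step}
Let $F\ne0$, let $i\ne j$, and let $\Delta=\Delta(x_i,x_j,Y)$, where $Y$ consists of $\ell-2$ new variables. The following holds for every sufficiently large prime $p$ and every directed graph $O$ on $[9]$. If $F\Delta^p$ has a small $O$-maximal exponent, then $F$ has a small $O'$-maximal exponent, where $O'$ is $O+(i,j)$ or $O+(j,i)$.
\end{lemma}

\begin{proof}
\emph{Coefficients near an extreme monomial.}
Fix an exponent $\beta$ of $\Delta$. By symmetry we may assume that $g:=\beta_i-\beta_j>0$. Put $\delta=\eps_i-\eps_j$. List the variables of $\Delta$ as $w_1,\dots,w_\ell$ in decreasing order of their exponents in $\beta$, and put $\tau_a=w_{a+1}/w_a$. Then
\[
\Delta^p=\pm x^{p\beta}\prod_{1\le a<b\le\ell}(1-\tau_a\tau_{a+1}\cdots\tau_{b-1})^p,
\]
and $x_j/x_i$ is a product of $g$ consecutive $\tau$'s. Let $c_h(p)$ be the coefficient of $(x_j/x_i)^h$ in the product on the right. It vanishes for $h<0$. For $h\ge0$ it is a finite sum of terms $\pm\prod_{a<b}\binom{p}{n_{ab}}$ with $\sum(b-a)n_{ab}=gh$. Exactly one of these terms uses only pairs with $b=a+1$. Hence $c_h$ is a polynomial in $p$ of degree exactly $gh$.

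The polynomial $\Delta$ is homogeneous, and $F$ does not involve $Y$. So for every integer vector $\mu$ with zero $Y$-coordinates,
\begin{equation}\label{eq:phi}
(F\Delta^p)[\mu+p\beta]=\pm\phi_\mu(p),\qquad\text{where}\quad\phi_\mu=\sum_{h\ge0}F[\mu+h\delta]\,c_h .
\end{equation}
The $c_h$ have distinct degrees. Thus, if $F[\mu+h\delta]\ne0$ for some $h\ge0$, then $\phi_\mu$ is a nonzero polynomial of degree at least $h$.

\emph{Choice of $p$.}
For each $O$ and each pair of distinct exponents $\gamma,\gamma'$ of $F$ with $\gamma'-\gamma\in\cone(O+(i,j))$, fix one representation
\begin{equation}\label{eq:rep}
\gamma'=\gamma+\nu+h\delta,\qquad\nu\in\cone(O),\quad h\ge0.
\end{equation}
We require that $\phi_{\gamma+\nu}(p)\ne0$, and that $|\phi_{\gamma+\nu}(p)|\ge2^N$ if $h>0$. Over all $\beta$ these are finitely many conditions, and each holds for large $p$. We also require that $p>\deg F$ and $p>2^N+\max_\gamma|F[\gamma]|$.

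\emph{Tracing back a small exponent.}
Let $\alpha$ be a small $O$-maximal exponent of $F\Delta^p$. Its coefficient is not divisible by $p$. We have
\[
F\Delta^p\equiv\sum_\beta\pm x^{p\beta}F\pmod p,
\]
and the summands have no monomial in common because $p>\deg F$. So $\alpha=\gamma+p\beta$ for some $\beta$ and some exponent $\gamma$ of $F$, and $(F\Delta^p)[\alpha]\equiv\pm F[\gamma]\pmod p$. The two sides differ by less than $p$, so they are equal. Hence $\gamma$ is small.

Assume again that $\beta_i>\beta_j$. Suppose that $\gamma$ is not $(O+(i,j))$-maximal, and take $\nu$ and $h$ from \eqref{eq:rep}. If $\nu\ne0$, then \eqref{eq:phi} shows that $\alpha+\nu$ is an exponent of $F\Delta^p$, so $\alpha$ is not $O$-maximal. If $\nu=0$, then $h>0$, and \eqref{eq:phi} shows that $\alpha$ is not small. Both cases are contradictions.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:amplify}}]
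Multiply by the $36$ factors one at a time, choosing each prime by Lemma~\ref{lem:step} for the product formed so far. Suppose that the final product has a small exponent. This exponent is $O$-maximal when $O$ has no arcs. Applying Lemma~\ref{lem:step} to the factors in reverse order, we obtain a tournament $O$ on $[9]$ and a small $O$-maximal exponent $\gamma$ of $F_0$.

Every tournament has a directed Hamiltonian path. After renaming the variables, we may assume that the path is $1\to2\to\dots\to9$. Then $\gamma$ is $\preceq$-maximal among the exponents of $F_0$. Since all permutations were used, we can still write $F_0=A^NQ$ with $Q$ an integer polynomial. The polynomial $A^N$ has dominant coefficient $\pm2^N$, say at the exponent $\lambda$.

Since $\gamma$ is the sum of an exponent of $A^N$ and an exponent of $Q$, some exponent $\mu$ of $Q$ satisfies $\lambda+\mu\succeq\gamma$. Choose a $\preceq$-maximal such $\mu$. Then
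\[
F_0[\lambda+\mu]=\sum_{\lambda'\preceq\lambda}A^N[\lambda']\;Q[\mu+\lambda-\lambda']=\pm2^NQ[\mu]\ne0 .
\]
The maximality of $\gamma$ gives $\gamma=\lambda+\mu$. So $|F_0[\gamma]|\ge2^N$, a contradiction.
\end{proof}

\section{Application to the Unique-Multiset Conjecture}\label{sec:umc}

By a \emph{pattern} of order $m$ we mean a list $Z$ of $m$ sets of size $m-1$. We write $\Gamma_Z$ for its GM-MDS determinant. We first transfer Lemma~\ref{lem:gadget} to a pattern, using a small case of the duality between intersection matrices and zero patterns \cite{BGM23,AGGLZ}.

\begin{lemma}\label{lem:dual}
There is a pattern $Z$ of order $6$, with ground set $[9]$, such that $\Gamma_Z$ has dominant coefficient $\pm2$.
\end{lemma}

\begin{proof}
Every vertex $w$ of $H_0$ lies in exactly four edges. So the six sets $Z_w=\{i:w\notin e_i\}$ have size five. Put $P_w(z)=\prod_{i\in Z_w}(z-x_i)$. Write $A\sim A'$ if $A'$ is obtained from $\pm A$ by multiplying and dividing by differences $x_i-x_j$. We claim that $\Gamma_Z\sim D_{H_0}$.

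Introduce unknowns $\zeta_1,\dots,\zeta_9$, set $f_d=0$, and consider the $24$ linear forms $\zeta_i-f_w(x_i)$ with $w\in e_i$. They involve $9+15=24$ unknowns. Eliminating each $\zeta_i$ with one form leaves the matrix of a tree-assignment by stars. So the determinant of these forms is $\pm D_{H_0}$.

We now eliminate the $f_w$ instead. The coefficients
\[
\lambda_{w,i}=\frac{P_w(x_i)}{\prod_{j\ne i}(x_i-x_j)}
\]
vanish for $i\in Z_w$. On the other four indices they give the third divided difference, which annihilates polynomials of degree at most two. For each $w\ne d$, replace one of the four forms at $w$ by the combination $\sum_i\lambda_{w,i}(\zeta_i-f_w(x_i))=\sum_i\lambda_{w,i}\zeta_i$. The other three forms contribute a Vandermonde block in the columns of $f_w$. The four forms at $d$ are the coordinates $\zeta_i$ with $i\notin Z_d$. Therefore
\[
D_{H_0}\sim\det(\lambda_{w,i})_{w\ne d,\ i\in Z_d}\sim\det(P_w(x_i))_{w\ne d,\ i\in Z_d}.
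\]
Consider the map taking a polynomial of degree at most five to its coefficient of $z^5$ and its values at $x_i$, $i\in Z_d$. It has determinant $\pm\Delta(x_i:i\in Z_d)$, and it sends $P_d$ to $(1,0,\dots,0)$. So the last determinant above equals $\pm\Delta(x_i:i\in Z_d)\,\Gamma_Z$, which proves the claim.

For $i<j$ we have $x_i-x_j=x_i(1-x_j/x_i)$. The second factor is invertible, with constant term $1$, in the ring of integer power series in $x_2/x_1,\dots,x_9/x_8$. By Lemma~\ref{lem:gadget}, the polynomial $\Gamma_Z$ is therefore a monomial times such a power series with constant term $\pm2$.
\end{proof}

\begin{lemma}\label{lem:product}
For any patterns $Z^1,\dots,Z^n$ with ground set $[9]$, there is a pattern $Z$ with $\Gamma_Z=\pm W\prod_a\Gamma_{Z^a}$, where $W$ is a nonzero integer polynomial that does not involve $x_1,\dots,x_9$.
\end{lemma}

\begin{proof}
Let $Z^a$ have order $m_a$, and take disjoint sets $Y_a$ of $m_a$ new elements. The sets $Z^a_i\cup\bigcup_{b\ne a}Y_b$ form a pattern $Z$ of order $\sum_am_a$. Put $Q_a(z)=\prod_{b\ne a}\prod_{y\in Y_b}(z-x_y)$. The coefficient matrix of $Z$ is a product of two matrices. The first is block diagonal, and its blocks are the coefficient matrices of the $Z^a$. The second is the coefficient matrix of the polynomials $z^cQ_a$ with $0\le c<m_a$; let $W$ be its determinant.

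Suppose that $\sum_ag_aQ_a=0$ with $\deg g_a<m_a$. Then $g_a$ vanishes at the $m_a$ points $x_y$, $y\in Y_a$, so $g_a=0$. Hence $W\ne0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:umc}}]
Apply Proposition~\ref{prop:amplify} with $\ell=2$, with $A$ from Lemma~\ref{lem:dual}, and with $F_0=\prod_\pi A(x_{\pi(1)},\dots,x_{\pi(9)})^N$. Call the resulting polynomial $F$. The pattern $(\{i\},\{j\})$ has determinant $\pm(x_i-x_j)$, so $F$ is, up to sign, a product of GM-MDS determinants. Lemma~\ref{lem:product} gives a pattern $Z$, of some order $m$, with $\Gamma_Z=\pm WF\ne0$. Since $W$ and $F$ have no variable in common, every nonzero coefficient of $\Gamma_Z$ has absolute value at least $2^N$.

For nonempty $I\subseteq[m]$, the polynomials of $Z$ indexed by $I$ are linearly independent. They have degree less than $m$ and share $|\bigcap_{i\in I}Z_i|$ roots. Hence $|I|\le m-|\bigcap_{i\in I}Z_i|$, which is the hypothesis of Conjecture~\ref{conj:umc}. Finally, each choice of $\sigma$ and $S_1,\dots,S_m$ contributes $\pm\prod_i\prod_{e\in S_i}x_e$ to the expansion of $\Gamma_Z$. A unique multiset would thus give a coefficient $\pm1$.
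\end{proof}

\section{Critical Counterexamples: Proof of the Main Theorem}\label{sec:main}

We realize the product in Proposition~\ref{prop:amplify} with the following operation.

\begin{lemma}\label{lem:attach}
Let $H'$ and $H''$ be hypergraphs on disjoint sets $V'$ and $V''$, of weights $k(|V'|-1)$ and $k(|V''|-1)$. Pair $k$ nonempty edges of $H'$ with $k$ nonempty edges of $H''$. Form $H$ by replacing each pair with its union and identifying its two variables. Then $H$ has weight $k(|V'|+|V''|-1)$, and
\[
D_H=\pm D_{H'}\,D_{H''}\,\Delta,
\]
where $\Delta$ is the Vandermonde determinant of the $k$ shared variables.
\end{lemma}

\begin{proof}
Each union increases the total weight by one. Apply Lemma~\ref{lem:ops}(ii) first to $V'$ and then to $V''$. The remaining hypergraph has two vertices, joined by the $k$ shared edges, so its determinant is $\pm\Delta$.
\end{proof}

We say that $H''$ has been \emph{attached along} the $k$ chosen edges of $H'$.

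\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $H_1$ be obtained from $H_0$ by adding $k-3$ \emph{full} edges, each containing all six vertices. It has weight $5k$. By Lemma~\ref{lem:ops}(iii), $D_{H_1}$ is $D_{H_0}$ times a nonzero integer polynomial.

Start with a single vertex $r$ and nine edges $\{r\}$, with variables $x_1,\dots,x_9$. This hypergraph has determinant $1$. For each $\pi\in S_9$, carry out the following step $N$ times. Add $k-9$ new edges $\{r\}$ with new variables, which changes neither the weight nor the determinant. Then attach a fresh copy of $H_1$. In doing so, pair its edge $e_i$ with the edge whose variable is $x_{\pi(i)}$, and pair $k-9$ of its full edges with the new edges. Its other six full edges receive new variables. By Lemma~\ref{lem:attach}, the determinant $F_0$ after all these steps is
\[
\prod_{\pi\in S_9}D_{H_0}(x_{\pi(1)},\dots,x_{\pi(9)})^N
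\]
times a nonzero integer polynomial.

By Lemma~\ref{lem:gadget}, we may apply Proposition~\ref{prop:amplify} to $F_0$ with $\ell=k$, obtaining primes $p_{ij}$. For each $i<j$, add $k-2$ new edges $\{r\}$ with variables $Y_{ij}$. Then attach $p_{ij}$ copies of the one-vertex hypergraph with $k$ singleton edges, each along the edges with variables $x_i,x_j,Y_{ij}$. The resulting hypergraph $H$, on $t$ vertices, has weight $k(t-1)$, and
\[
D_H=\pm F_0\prod_{i<j}\Delta(x_i,x_j,Y_{ij})^{p_{ij}}\ne0 .
\]
So $H$ is $k$-critical by Lemma~\ref{lem:ops}(i), and every nonzero coefficient of $D_H$ has absolute value at least $2^N$. Every tree-assignment $G$ of $H$ has $D_G=\pm D_H$. By Lemma~\ref{lem:expand}, none of them is $k$-distinguishable.
\end{proof}

\section{Greedy Tree Packing: Proof of Theorem~\ref{thm:additive}}\label{sec:greedy}

For graphs, the algorithm below is the familiar decomposition into successive maximal forests (see \cite{NI92}). The use of a random order follows C\u{a}linescu, Chekuri, and Vondr\'ak \cite{CCV09}. The new point is that one hyperedge contributes to many forests, all of which are analyzed together.

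\subsection{The Algorithm}

Discard the empty edges, and fix a linear order on $V$. We maintain forests $F_1,F_2,\dots$ on $V$, initially without edges. Let $\cP_h$ be the partition into components of $F_h$, and put $\cP_0=\{V\}$. Throughout, $\cP_h$ refines $\cP_{h-1}$. A hyperedge $e$ is processed as follows, simultaneously for all $h\ge1$.
\begin{quote}
For every $B\in\cP_{h-1}$ and every $B'\in\cP_h$ with $B'\subseteq B$ and $B'\cap e\ne\emptyset$, add to $F_h$ an edge with label $e$ from $\min(B'\cap e)$ to $\min(B\cap e)$, unless these vertices coincide.
\end{quote}
Thus, inside each part of the old $\cP_{h-1}$, the parts of $\cP_h$ that meet $e$ are joined by a star. So $F_h$ remains a forest, and the partitions remain nested. The forest $F_h$ gains $\cP_h(e)-\cP_{h-1}(e)$ edges, where the partitions are taken before the step. Consequently,
\begin{equation}\label{eq:gain}
F_1,\dots,F_h\text{ together gain exactly }\cP_h(e)-1\text{ edges.}
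\end{equation}

\begin{lemma}\label{lem:unique}
Process each hyperedge once, in any order. If $F_k$ is a spanning tree at the end, then $F_1\cup\dots\cup F_k$ is a distinguishable $k$-packing of $H$.
\end{lemma}

\begin{proof}
The partitions are nested, so $F_1,\dots,F_k$ are all spanning trees. When $e$ is processed, a vertex $v\in e$ is joined to a smaller vertex in $F_h$ exactly when $v$ is the least vertex of $e$ in its part of $\cP_h$, but not in its part of $\cP_{h-1}$. This happens for at most one $h$. So the edges with label $e$ form a forest, which extends to a tree on $e$. Hence $F_1\cup\dots\cup F_k$ is a subgraph of a tree-assignment.

Put $T_{k-h}=F_h$, and let $(T'_0,\dots,T'_{k-1})$ be a tree-decomposition with the same signature. We show by induction along the processing order that the two decompositions agree on the edges with label $e$. Consider such an edge in $F_h$. Its endpoints are connected in each of $F_1,\dots,F_{h-1}$ by edges with earlier labels. By induction, these paths lie in $T'_{k-1},\dots,T'_{k-h+1}$. So the edge lies in $T'_c$ for some $c\le k-h$. The signatures agree at $e$, so equality holds for every edge with label $e$.
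\end{proof}

\begin{lemma}\label{lem:mono}
If one sequence of hyperedges is a subsequence of another, then for every $h$ the partition $\cP_h$ produced by the first refines the one produced by the second.
\end{lemma}

\begin{proof}
The new $\cP_h$ is the finest coarsening of the old $\cP_h$ in which each set $B\cap e$, for $B\in\cP_{h-1}$, lies in one part. So a step can only coarsen the partitions, and coarser inputs give coarser outputs.
\end{proof}

\subsection{Analysis for a Random Order}

\begin{theorem}\label{thm:random}
Let $H$ be $K$-weakly-partition-connected on $t$ vertices, where $K>k$. If the hyperedges are processed in uniformly random order, then $F_k$ fails to be a spanning tree with probability at most
\[
(t-1)\exp\left(-\frac{(K-k)^2}{2K}\right).
\]
\end{theorem}

\begin{proof}
Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be the random order. Let $\cP_h^j$ be the partitions after $j$ steps, and put $b_h(j)=\E\big[|\cP_h^j|-1\big]$. We claim that for $h\ge1$ and $0\le j<n$,
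\begin{equation}\label{eq:drift}
\sum_{c=1}^h\big(b_c(j)-b_c(j+1)\big)\ \ge\ \frac Kn\,b_h(j+1).
\end{equation}
By \eqref{eq:gain}, the left side equals $\E[\cP_h^j(\sigma_{j+1})-1]$. For an edge $e$, let $\sigma^{-e}$ be the order with $e$ deleted, and let $\cQ^e$ be the $h$-th partition produced by the first $j$ edges of $\sigma^{-e}$. If $\sigma_{j+1}=e$, then $\cP_h^j=\cQ^e$. This event has probability $1/n$ and is independent of $\sigma^{-e}$. Moreover, the first $j$ edges of $\sigma^{-e}$ always form a subsequence of $\sigma_1,\dots,\sigma_{j+1}$, so $\cQ^e$ refines $\cP_h^{j+1}$ by Lemma~\ref{lem:mono}. Therefore
\[
\E[\cP_h^j(\sigma_{j+1})-1]=\frac1n\sum_e\E[\cQ^e(e)-1]\ \ge\ \frac1n\,\E\sum_e\big(\cP_h^{j+1}(e)-1\big)\ \ge\ \frac Kn\,b_h(j+1),
\]
where the last step is weak partition connectivity. This proves \eqref{eq:drift}.

Let $y=k/K$ and $\Psi(j)=\sum_{h\ge1}b_h(j)y^h$. Multiplying \eqref{eq:drift} by $y^h$ and summing over $h$ gives
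\[
\frac{\Psi(j)-\Psi(j+1)}{1-y}\ \ge\ \frac Kn\,\Psi(j+1).
\]
We have $\Psi(0)=(t-1)y/(1-y)$. Since $b_h(n)$ is nondecreasing in $h$, we also have $\Psi(n)\ge b_k(n)y^k/(1-y)$. The failure probability is thus at most
\[
b_k(n)\ \le\ (t-1)\,y^{-k}\left(1+\frac{K(1-y)}n\right)^{-n}.
\]
Adding singleton edges changes neither the connectivity nor the distribution of the final forests, so we may let $n\to\infty$. With $\delta=1-y$, the bound becomes
\[
(t-1)\exp\big(-K((1-\delta)\ln(1-\delta)+\delta)\big)\ \le\ (t-1)\exp(-K\delta^2/2),
\]
as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:additive}}]
We may assume that $K=k+s$ with $s=\sqrt{2k\ln t}+2\ln t$. Then $s^2-2s\ln t=s\sqrt{2k\ln t}\ge2k\ln t$, so $s^2\ge2K\ln t$. By Theorem~\ref{thm:random}, the algorithm fails with probability at most $(t-1)/t<1$. Now apply Lemma~\ref{lem:unique}.
\end{proof}

\subsection{Application to List-Decoding}

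The argument of \cite{ST20,GLSTW} now gives RS codes that approach capacity. The same statement with $K=k$ is the theorem of \cite{BGM23}.

\begin{corollary}\label{cor:rs}
Let $K=\lceil k+\sqrt{2k\ln(L+1)}+2\ln(L+1)\rceil<n$. If $q$ is sufficiently large in terms of $n$ and $L$, then some $[n,k]$ RS code over $\F_q$ is $\big(\frac L{L+1}(1-\frac Kn),L\big)$-list-decodable.
\end{corollary}

\begin{proof}
Up to renaming vertices, there are finitely many $K$-weakly-partition-connected hypergraphs with between $2$ and $L+1$ vertices and with edges labeled by $[n]$. Fix a distinguishable $k$-packing $G$ of each. Each $D_G$ is nonzero over $\F_q$ by Lemma~\ref{lem:expand}. For large $q$, choose distinct $\alpha_1,\dots,\alpha_n$ at which none of them vanishes.

Suppose that distinct polynomials $f_0,\dots,f_L$ give codewords within the stated radius of a word $w$. The hypergraph with edges $e_i=\{j:f_j(\alpha_i)=w_i\}$ has weight at least $\sum_i|e_i|-n\ge KL$. By Lemma~\ref{lem:basic}(ii), its restriction to some $J$ with $|J|\ge2$ is $K$-weakly-partition-connected. For $r\in J$, the tuple $(f_j-f_r)_{j\in J\setminus\{r\}}$ is a nonzero vector in the kernel of the corresponding $M_G(\alpha)$. This is a contradiction.
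\end{proof}

\section{Packing Few Trees: Proof of Theorem~\ref{thm:few}}\label{sec:few}

\subsection{Two Trees}

For $k=2$, the nonvanishing of $D_H$ goes back to Whiteley \cite{Whi89}. Our induction resembles those of \cite{Lov18,YH19}, in that it either splits along a tight set or removes one variable. To obtain uniqueness, the two pieces of a split must use compatible orderings of the variables. We therefore prove a statement that prescribes part of the ordering.

Let $R\subseteq V$ be a nonempty set of \emph{marked} vertices. For nonempty $J\subseteq V$, put
\[
\kappa(J)=2|J|-1-\max\{1,|J\cap R|\}.
\]
Call $(H,R)$ \emph{balanced} if $\wt(J)\le\kappa(J)$ for all such $J$, with equality for $J=V$. A \emph{splitting} of a tree-assignment is a partition $(T_0,T_1)$ of its edges such that $T_0$ is a spanning tree on $V$, and $T_1$ is a spanning tree after $R$ is identified to one vertex. Its signature counts the labels in $T_1$. A linear order on $E$ is \emph{good} if some tree-assignment has a splitting whose signature is lexicographically larger than that of every other splitting.

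\begin{lemma}\label{lem:two}
Let $(H,R)$ be balanced. For each $r\in R$, let $<_r$ be any linear order on the edges containing $r$. Then there is a good order that extends every $<_r$.
\end{lemma}

\begin{proof}
We use induction on $|V|+|E|$. The case $|V|=1$ is trivial, so let $|V|\ge2$.

\emph{Case 1: some $J$ with $2\le|J|<|V|$ meets $R$ and has $\wt(J)=\kappa(J)$.}
The pair $(H|J,R\cap J)$ is balanced. Let $j$ be the contracted vertex of $H/J$, and mark $(R\setminus J)\cup\{j\}$. This pair is also balanced. Indeed, sets avoiding $j$ are unaffected, and for $I\subseteq V\setminus J$ the set $I\cup\{j\}$ has weight $\wt(I\cup J)-\wt(J)$ and $\kappa$-value $\kappa(I\cup J)-\kappa(J)$.

By induction, $H|J$ has a good order extending $<_r$ for $r\in R\cap J$. Let $<_j$ be its restriction to the edges that meet $J$. By induction again, $H/J$ has a good order $<$ extending $<_j$ and all $<_r$ with $r\in R\setminus J$. Then $<$ is good for both pieces and extends every $<_r$.

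Combine the two tree-assignments, replacing $j$ in the tree for $e$ by a vertex of $e\cap J$. In any splitting of the result, $T_0$ has at most $|J|-1$ edges inside $J$, and $T_1$ has at most $|J\setminus R|$. These bounds sum to $\wt(J)$, so both are attained. Hence splittings correspond to pairs of splittings of the two pieces, and the signatures add. It follows that $<$ is good for $H$.

\emph{Case 2: there is no such $J$.}
Some edge meets $R$, since otherwise $\wt(V)\le\max\{0,2|V\setminus R|-2\}<\kappa(V)$. The bipartite incidence graph between $R$ and $E$ is a forest, since a cycle through $J\subseteq R$ would give $\wt(J)\ge|J|>\kappa(J)$. Start at an edge meeting $R$. As long as the current edge is not first at one of its marked vertices $r$, move to the first edge of $<_r$. This is a non-backtracking walk in a forest, so it stops. We obtain an edge $e$ that meets $R$ and is first at each of its marked vertices.

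Form $H'$ by deleting $e$ and identifying $e\cap R$ to one vertex. Let $R'$ be the image of $R\cup e$. No other edge contains two vertices of $e\cap R$, so the other edges keep their sizes. We check that $(H',R')$ is balanced. A vertex set of $H'$ has a preimage $J\subseteq V$ that contains $e\cap R$ or is disjoint from it. If $J\cap e=\emptyset$, nothing changes. Otherwise the weight drops by $|e\cap J|-1$, and there are three possibilities.
\begin{itemize}
\item If $J\supseteq e\cap R$, then $\kappa$ also drops by $|e\cap J|-1$. This covers $J=V$.
\item If $J\cap R=\emptyset$, then $\kappa$ again drops by $|e\cap J|-1$.
\item If $J$ meets $R$ but not $e\cap R$, then $\kappa$ drops by $|e\cap J|$. Here $2\le|J|<|V|$, so $\wt(J)\le\kappa(J)-1$ by the assumption of Case 2.
\end{itemize}

At the identified vertex, concatenate the orders $<_r$ for $r\in e\cap R$; after $e$ is removed, they involve disjoint sets of edges. Choose arbitrary orders at the newly marked vertices, and keep the others. By induction we obtain a good order and a tree-assignment for $H'$. Put $e$ first in the order, and assign to $e$ a star centered at a marked vertex.

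In every splitting, the star edges inside $R$ belong to $T_0$. So the $e$-coordinate of the signature is at most $|e\setminus R|$. Contracting the star edges in their respective trees gives a bijection between the splittings that attain this value and the splittings for $(H',R')$. Hence the new order is good. By the choice of $e$, it extends every $<_r$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:few}(i)}]
For $k=1$, any spanning tree of a tree-assignment will do. Let $k=2$. If $H$ is $2$-critical, then $(H,\{r\})$ is balanced for any vertex $r$, by Lemma~\ref{lem:basic}(i). Its splittings are the tree-decompositions, so Lemma~\ref{lem:two} applies.

Otherwise, take a minimal set $J$ with $\wt(J)>2(|J|-1)$. By \eqref{eq:identity}, the hypergraph $H|J$ satisfies \eqref{eq:wpc} strictly for every partition with at least two parts. Choose an edge that meets $J$ in at least two vertices, and remove one of those vertices from it. Then $H|J$ is still $2$-weakly-partition-connected, and $H/J$ is unchanged. So the new hypergraph is $2$-weakly-partition-connected by Lemma~\ref{lem:basic}(iii). Repeating this step yields a $2$-critical hypergraph, whose tree-assignments are subgraphs of tree-assignments of $H$.
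\end{proof}

\subsection{A Doubly Logarithmic Bound}

We sample vertices in order to turn hyperedges into pairs, as in \cite[Section 5]{GLSTW}. The following theorem replaces the dyadic decomposition used there.

\begin{lemma}[Janzer and Sudakov \cite{JS23}]\label{lem:js}
For every positive integer $d$ there is a constant $C(d)$ such that, for all $n\ge4$, every graph with at most $n$ vertices and average degree at least $C(d)\log_2\log_2n$ has a $d$-regular subgraph.
\end{lemma}

Fix $t\ge4$, and put $d=8k$ and $K=(k+1)\,C(d)\log_2\log_2((k+1)t)$. Then $K\le C_k\log_2\log_2t$ for a suitable $C_k$.

\begin{claim}\label{cl:core}
Let $H$ be $K$-weakly-partition-connected on $t'$ vertices, where $2\le t'\le t$. Then there are a set $J$ with $|J|\ge2$ and $k$ spanning trees on $J$ whose $k(|J|-1)$ edges are contained in, and labeled by, pairwise different hyperedges.
\end{claim}

\begin{proof}
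It suffices to find a set $J'$ such that more than $k|J'|$ hyperedges meet $J'$ in at least two vertices. Indeed, we can then shrink each of them to a pair in $J'$, and apply Lemma~\ref{lem:basic}(ii) and the Nash-Williams--Tutte theorem to the resulting multigraph.

Discard the hyperedges of size at most one. If more than $kt'$ remain, take $J'=V$. Otherwise the incidence graph of $H$ has at most $(k+1)t'$ vertices and at least $K(t'-1)\ge Kt'/2$ edges. By Lemma~\ref{lem:js}, it has a $d$-regular subgraph, which consists of $m$ vertices and $m$ hyperedges of $H$ for some $m\ge1$. Put each of these vertices in $J'$ independently with probability $2/d$. Each of the $m$ hyperedges meets $J'$ at least twice with probability at least
\[
1-(1-2/d)^d-2(1-2/d)^{d-1}\ \ge\ 1-e^{-2}-2e^{-7/4}\ >\ 1/2 .
\]
Since $\E[k|J'|]=m/4$, some outcome has the required property.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:few}(ii)}]
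Fix an order on the labels. We show by induction on $t'\le t$ that every $K$-weakly-partition-connected hypergraph on $t'$ vertices has a distinguishable $k$-packing whose lexicographically largest signature is attained only once. The case $t'=1$ is trivial.

For $t'\ge2$, take $J$ and the trees from Claim~\ref{cl:core}. Their union has distinct labels, so its tree-decompositions have distinct signatures. Apply the induction hypothesis to $H/J$. Lift the resulting graph to $V$ by replacing the contracted vertex, in the edges with label $e$, by a vertex of $e\cap J$. In the union of the two graphs, the edges with label $e$ form a forest on $e$. So the union is a subgraph of a tree-assignment of $H$. By Lemma~\ref{lem:tight}, its largest signature is attained only once.
\end{proof}

\section{Future Directions and Open Questions}

We have shown that connectivity $k$ does not always yield a distinguishable $k$-packing, while an additive slack of $O(\sqrt{k\log t}+\log t)$ does. Several questions remain.

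\paragraph{What happens for $3\le k\le8$?}
Our results leave these cases of Conjecture~\ref{conj:nwt} open. The bound $k\ge9$ is the number of edges of $H_0$, so a hypergraph with fewer edges and a dominant coefficient other than $\pm1$ would lower it.

\paragraph{Is any dependence on $t$ necessary?}
Theorem~\ref{thm:main} rules out only zero slack. We do not know whether connectivity $k+1$ always suffices. We also do not know whether any function of $k$ alone suffices.

\paragraph{How small can the counterexamples be?}
Our constructions use $36$ primes, each chosen large in terms of the previous ones. It would be interesting to find examples of moderate size, and to decide whether Conjecture~\ref{conj:nwt} can fail when $k$ is much larger than $t$.

\end{document}
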